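\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Mel}{\mathcal{M}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\erf}{erf}

\title{Saturation and dead zone are the worst odd slope-restricted nonlinearities for log-concave signals:\\
Exact bounds and conditions for equal MSEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A nonlinear element in an unknown system produces distortion that limits the performance of a linear adaptive filter. Miyoshi and Yamaguchi calculated the resulting steady-state mean square error (MSE) for a saturation and for a dead zone, found the two values to be equal, and asked for a general condition for such equality. In this study, we treat all odd memoryless nonlinearities with slope between zero and one.

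First, let the signal entering the nonlinearity have a symmetric log-concave density. We prove that, for every even convex loss of polynomial growth, the error of the best linear fit is maximized over the whole class by a saturation and by the corresponding dead zone. The distortion power is at most about $7.09\%$ of the power of this signal, and at most about $5.21\%$ if the signal is Gaussian. Both constants are determined exactly and are attained.

Second, let the signal be Gaussian. We prove that two nonlinearities whose slopes settle exponentially fast have equal MSEs at all signal levels if and only if their sum or their difference is linear. The same holds if each is convex or concave for positive inputs. We construct counterexamples showing that no power-law rate can replace the exponential rate.

\bigskip
\noindent
Keywords: adaptive filter, system identification, saturation-type nonlinearity, dead-zone-type nonlinearity, Bussgang decomposition, log-concave distribution, worst-case analysis

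\section{Introduction}\label{sec:intro}
In acoustic echo cancellation and system identification, a linear adaptive filter often has to imitate a path that contains an amplifier or a transducer. The nonlinearity of such a device sets an error floor. The usual analysis chooses a formula for the nonlinearity and calculates the floor for that formula. A designer, however, seldom knows the formula. What is typically known is qualitative: the characteristic is symmetric and monotone, and its slope is bounded.

Miyoshi and Yamaguchi \cite{MY} analyzed the least-mean-square (LMS) algorithm when the output of the unknown system passes through a saturation or a dead zone. They made two observations. The two steady-state mean square errors (MSEs) coincide when the thresholds coincide, and the common value is largest when the threshold is about $0.8485$ times the standard deviation of the signal. They regarded these two types as a first step toward general nonlinearities, and they left open the general condition for two MSEs to coincide.

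We show that the two types occupy a special position among all odd nonlinearities with slope between zero and one. Our contributions are the following.
\begin{itemize}
\item Let the signal entering the nonlinearity have a symmetric log-concave density. For every even convex loss of polynomial growth, no nonlinearity in the class is harder to fit linearly than the worst saturation or dead zone. For the squared error, this remains true when the equivalent linear gain is prescribed (Theorem~\ref{thm:worst}).
\item For Gaussian signals, the two characteristics with the threshold found in \cite{MY} are therefore the only maximizers in an infinite-dimensional class. We also maximize over all symmetric log-concave distributions and show that the Laplace distribution is the worst (Corollary~\ref{cor:const}).
\item For Gaussian signals, equality of the MSEs at all signal levels forces the sum or the difference of the two nonlinearities to be linear. We prove this when both slopes settle exponentially fast, when each nonlinearity is convex or concave for positive inputs, and when one of them is a saturation or a dead zone (Theorem~\ref{thm:equal}). The implication is false in general, even for slopes that settle faster than a prescribed power (Theorem~\ref{thm:twins}).
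\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the model and relates the error of the best linear fit to the MSE of the adaptive system. Section~\ref{sec:analysis} contains the theorems, with two derivations deferred to the appendices. Section~\ref{sec:results} gives numerical values and examines the assumptions, and Sect.~\ref{sec:concl} concludes the paper.

{\it Notation:} Bold letters are column vectors, ${}^\top$ is the transpose, and $\av{\cdot}$ is the expectation. We write $v^\pm=\max(\pm v,0)$. The Laplace transform is $\Lap[F](\lambda)=\int_0^\infty F(t)e^{-\lambda t}\dd t$, and $*$ is convolution on $[0,\infty)$. A function is called linear if it has the form $cx$.

\section{Related Works}\label{sec:related}
Most analyses of nonlinear adaptive systems concern a specified characteristic. Costa {\it et al.} \cite{Costa} studied the LMS algorithm with an error-function saturation after the adaptive filter. Miyoshi \cite{Miyoshi} treated clipping in the same position by a statistical-mechanical method. In \cite{MY}, the nonlinearity was moved to the unknown system. The quantity that then governs the MSE is the distortion power in the Bussgang decomposition \cite{Bussgang,Demir}.

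Optimization over a class of nonlinearities has been studied in communications. Raich {\it et al.} \cite{Raich} and Ying {\it et al.} \cite{Ying} showed that limiters give the best signal-to-noise-and-distortion ratio under an amplitude constraint. We seek the worst characteristic under a slope constraint. This means maximizing a convex functional, and the constraint couples the values of the function at different points.

For Gaussian signals, the problem is related to noise stability. If $x$ and $x_\theta$ are standard Gaussian variables with correlation $\theta$, the Hermite expansion shows that the distortion power of an odd $f$ is
\[
\int_0^1\mathrm{Cov}\bigl(f'(x),f'(x_\theta)\bigr)\dd\theta .
\]
For $0\le f'\le1$, the same expansion gives the upper bound $1/12$. Borell's theorem \cite{Borell} identifies half-lines as the most stable sets, but it is not sharp here because $f'$ is even. Heilman \cite{Heilman} proved that a centered interval or its complement is optimal among symmetric subsets of the line when the correlation is very small. The Gaussian case of Theorem~\ref{thm:worst}(b) gives this conclusion for the integral over all correlations. We make no claim for an individual correlation.

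Extremal functions with piecewise constant derivatives are familiar from the theory of $n$-widths, as in Micchelli and Pinkus \cite{MP}. There the approximating subspace is also optimized. Here it is prescribed, and the difficulty is to exclude functions with several corners. For this we adapt an idea from quantization, where Fleischer \cite{Fleischer} and Trushkin \cite{Trushkin} used log-concavity to prove the uniqueness of locally optimal quantizers. Our inequality (\ref{eq:cell}) is of the type used in that theory. We also use a sign-change comparison in the manner of Karlin and Novikoff \cite{KN}, and Craig's formula for the Gaussian tail \cite{Craig}. We are not aware of earlier versions of the three theorems below.

\section{Model}\label{sec:model}
As in \cite{MY}, the tap input vector $\bm u$ drives an unknown system $\bm g$ and an adaptive filter $\bm w$, all of dimension $N$. The error is
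\begin{align}
e=f(x)-y+\xi,\qquad x=\bm g^\top\bm u,\qquad y=\bm w^\top\bm u .
\end{align}
The noise $\xi$ is independent of the input and has mean zero and variance $\sigma_\xi^2$. We write $\sigma^2=\av{x^2}>0$, which is $\rho^2\sigma_g^2$ in the notation of \cite{MY}, and call $\sigma$ the signal level.

The nonlinearity belongs to the class
\begin{align}
\F=\{f:\mathbb R\to\mathbb R \mid f\text{ is odd and Lipschitz},\ 0\le f'\le1\text{ a.e.}\}.
\end{align}
Any other bounded range of slopes reduces to this one by subtracting a linear function and rescaling. For $0\le Z\le\infty$, the saturation and the dead zone are
\begin{align}
s_Z(x)=\mathrm{sgn}(x)\min(|x|,Z),\qquad d_Z(x)=\mathrm{sgn}(x)(|x|-Z)^+ .
\end{align}

We use the following assumption on the signal.
\begin{itemize}
\item[(LC)] The amplitude $|x|$ has a density $p=e^{-V}$ on an interval $(0,L)$, $0<L\le\infty$, where $V$ is finite and convex. The density is zero elsewhere.
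\end{itemize}
All moments of $x$ are then finite. Every symmetric log-concave density of $x$ satisfies (LC). Marginals of log-concave functions are log-concave \cite{Prekopa}. Thus (LC) holds for every $\bm g\ne\bm0$ if the input samples are independent, symmetric, and log-concave, for example, uniform, Gaussian, or Laplace.

A {\it loss} is an even convex function $\ell:\mathbb R\to\mathbb R$ of at most polynomial growth. It is {\it regular} if $\ell''$ is continuous, positive, and of at most polynomial growth. The error of the best linear fit is
\begin{align}
J_\ell(f)=\min_{c\in\mathbb R}\av{\ell(f(x)-cx)} .
\end{align}
Since $0\le f(x)/x\le1$, the minimum may be restricted to $0\le c\le1$. For $\ell(e)=e^2$, we omit the subscript and obtain the distortion power
\begin{align}
J(f)=\av{f(x)^2}-a(f)^2\sigma^2,\qquad a(f)=\frac{\av{xf(x)}}{\sigma^2},
\end{align}
where $a(f)$ is the equivalent linear gain. These quantities describe the adaptive system as follows.

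\begin{itemize}
\item Suppose that the input is zero-mean Gaussian with any spectrum. For fixed $\bm w$, we have $y=cx+\zeta$, where $\zeta$ has mean zero and is independent of $x$. The choice $\bm w=c\bm g$ removes $\zeta$, so that
\begin{align}
\min_{\bm w}\av{e^2}=J(f)+\sigma_\xi^2 \label{eq:wiener}
\end{align}
for every $N$. If $\xi$ is symmetric and has all moments, Jensen's inequality similarly gives $\min_{\bm w}\av{\ell(e)}=J_{\bar\ell}(f)$, where $\bar\ell(v)=\av{\ell(v+\xi)}$ is again a loss. For other inputs, these expressions are upper bounds.

\item Suppose instead that $f$ precedes $\bm g$, as a loudspeaker precedes a room, and that the input samples are independent, identically distributed, and symmetric. The variables $f(u_i)-a(f)u_i$ are orthogonal to each other and to all input samples. Hence the minimum MSE is exactly $\|\bm g\|_2^2J(f)+\sigma_\xi^2$, with $a$ and $J$ calculated for one input sample.

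\item In the long-filter theory of \cite{MY} for the LMS algorithm, $x$ and $y$ are jointly Gaussian. The steady state satisfies $\av{ex}=0$ and $\mu\rho^2\av{e^2}+2\av{ey}=0$, where $\mu$ is the step size, $\rho^2=\av{\|\bm u\|_2^2}$, and $0<\mu\rho^2<2$. The first equation gives $y=a(f)x+\zeta$ with $\zeta$ independent of $x$. Therefore $\av{e^2}=J(f)+\sigma_\xi^2+\av{\zeta^2}$ and $\av{ey}=-\av{\zeta^2}$, and the second equation gives
\begin{align}
\mathrm{MSE}(\infty)=\frac{2}{2-\mu\rho^2}\bigl(J(f)+\sigma_\xi^2\bigr). \label{eq:lms}
\end{align}
\end{itemize}
Equation (\ref{eq:lms}) inherits the assumptions of \cite{MY}, including weak correlation between $\bm w$ and $\bm u$. Our theorems concern $J_\ell$ and do not use those assumptions. In each of the three settings, comparing the MSEs of two nonlinearities amounts to comparing their values of $J$.

Finally, $J_\ell$ is unchanged if we add a linear function to $f$ or reverse its sign. Since $s_Z+d_Z=x$, a simple case of Moreau's decomposition \cite{Moreau}, we have
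\begin{align}
J_\ell(s_Z)=J_\ell(d_Z) \label{eq:sym}
\end{align}
for every loss. This elementary symmetry explains the equality in \cite{MY}.

\section{Analysis}\label{sec:analysis}
\subsection{Worst nonlinearities}
Under (LC), the gain $a(s_Z)=1-a(d_Z)$ increases continuously and strictly from $0$ to $1$ as $Z$ goes from $0$ to $L$. Thus each gain in $(0,1)$ is realized by exactly one saturation and exactly one dead zone.

\begin{theorem}\label{thm:worst}
Assume {\rm(LC)}.
\begin{itemize}
\item[\rm(a)] For every loss $\ell$,
\begin{align}
\max_{f\in\F}J_\ell(f)=\max_{0\le Z\le\infty}J_\ell(s_Z)=\max_{0\le Z\le\infty}J_\ell(d_Z). \label{eq:main}
\end{align}
If $\ell$ is regular, every maximizer coincides on $(-L,L)$ with a saturation or a dead zone.
\item[\rm(b)] Let $0<a<1$, and define $S$ and $D$ by $a(s_S)=a(d_D)=a$. Every $f\in\F$ with $a(f)=a$ satisfies
\begin{align}
J(f)\le\max\{J(s_S),J(d_D)\}. \label{eq:gain}
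\end{align}
Equality requires $f=s_S$ or $f=d_D$ on $(-L,L)$.
\end{itemize}
\end{theorem}

The idea is to show that a stationary characteristic with at least two corners has two independent directions in which the error increases. Refitting the single coefficient $c$, or fixing the gain, can remove only one of them. In this subsection, integrals without limits are over $(0,L)$, and $\psi=\ell'$.

\begin{lemma}\label{lem:key}
Assume {\rm(LC)}. Let $\ell$ be regular, $0<c<1$, and $f\in\F$. Suppose that $r(x)=f(x)-cx$ is not identically zero on $(0,L)$ and that
\begin{align}
\int\psi(r)(h-f)p\dd x\le0\qquad\text{for all }h\in\F. \label{eq:first}
\end{align}
Then one of the following holds.
\begin{itemize}
\item[\rm(A)] On $(0,L)$, $f$ is a saturation or a dead zone.
\item[\rm(B)] There is a family $f_{\bm b}\in\F$, defined for $\bm b$ near $\bm0$ in $\mathbb R^2$, with $f_{\bm0}=f$ on $(0,L)$ and the following properties. The function
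\[
\Phi(\bm b,\gamma)=\int\ell(f_{\bm b}(x)-\gamma x)p\dd x
\]
is $C^2$. At $(\bm0,c)$, its gradient in $\bm b$ is zero and its Hessian in $\bm b$ is positive definite. The gain $a(f_{\bm b})$ is $C^1$ with nonzero gradient.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: The corners are isolated.} Put $R(x)=\int_x^L\psi(r)p$. By Fubini's theorem, (\ref{eq:first}) reads $\int(h'-f')R\dd x\le0$. Therefore
\begin{align}
f'=1\ \text{ a.e. on }\{R>0\},\qquad f'=0\ \text{ a.e. on }\{R<0\}. \label{eq:bang}
\end{align}
Consider the nonnegative, locally Lipschitz function
\[
E=\bigl(\ell(r)-\ell(0)\bigr)p+(1-c)R^++cR^-
\]
on $(0,L)$. By (\ref{eq:bang}), the last two terms together have derivative $r'R'=-r'\psi(r)p$ a.e.\ on $\{R\ne0\}$. This also holds a.e.\ on $\{R=0\}$, where $R'=0$ a.e. Hence
\[
E'=\bigl(\ell(r)-\ell(0)\bigr)p',\qquad |E'|\le|V'|E\quad\text{a.e.}
\]
Since $V'$ is locally bounded and $E\not\equiv0$, Gronwall's inequality shows that $E>0$ throughout $(0,L)$.

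At a zero of $R$, we thus have $r\ne0$ and $R'\ne0$. The zeros of $R$ are consequently locally finite in $(0,L)$, and $R$ changes sign at each. By (\ref{eq:bang}), $f$ is piecewise linear with slopes alternating between $0$ and $1$, and its corners are these zeros. If there is at most one corner, (A) holds.

{\it Step 2: The family.} Otherwise, choose consecutive corners $x_1<x_2$. Let $x_3$ be the next corner, or $L$ if there is none. Put $I_1=(x_1,x_2)$ and $I_2=(x_2,x_3)$. Let $I_0$ be the piece to the left of $x_1$ and, if $x_3<L$, let $I_3$ be the piece to the right of $x_3$. Write the slope of $r$ on $I_i$ as $\epsilon_ik_i$, where $\epsilon_i=\pm1$ and $k_i\in\{c,1-c\}$. The signs alternate, and $k_1+k_2=1$.

Define $f_{\bm b}$ by raising the line that represents $f$ on $I_i$ by $b_i$, for $i=1,2$, and joining neighboring lines at their intersections. If $x_3=L$, the last line is continued indefinitely. With $b_0=b_3=0$, each corner $x_i$ moves to $x_i-\epsilon_i(b_i-b_{i-1})$. For small $\bm b$, the odd extension belongs to $\F$.

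Let $I_i(\bm b)$ denote the displaced pieces. Since $f_{\bm b}$ is continuous,
\begin{align}
\frac{\partial\Phi}{\partial b_i}=\int_{I_i(\bm b)}\psi(f_{\bm b}-\gamma x)p\dd x,\qquad
\frac{\partial a(f_{\bm b})}{\partial b_i}=\frac1{\sigma^2}\int_{I_i(\bm b)}xp\dd x>0. \label{eq:grad}
\end{align}
These expressions and $\partial\Phi/\partial\gamma$ are $C^1$, because $\ell$ is regular and $p$ is continuous at the corners. At $(\bm0,c)$,
\begin{align}
\frac{\partial\Phi}{\partial b_i}=\int_{I_i}\psi(r)p\dd x=R(x_i)-R(x_{i+1})=0,\qquad i=1,2, \label{eq:centroid}
\end{align}
where $R(L)=0$. Hence $r$ has a zero $z_i\in I_i$, and $\epsilon_i\psi(r)$ has the sign of $x-z_i$ on $I_i$.

{\it Step 3: The Hessian.} Put $q_i=|\psi(r(x_i))|p(x_i)>0$ when $x_i$ is a corner, and put $q_3=0$ when $x_3=L$. Differentiating (\ref{eq:grad}) and using the signs just found, we obtain the Hessian form
\begin{align}
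H(\bm b)=\sum_{i=1}^2b_i^2\int_{I_i}\psi'(r)p\dd x-q_1b_1^2-q_2(b_2-b_1)^2-q_3b_2^2 . \label{eq:hess}
\end{align}
Let $V'$ denote the right derivative. Integration by parts and (\ref{eq:centroid}) give
\begin{align}
k_i\int_{I_i}\psi'(r)p\dd x
&=\Bigl[\epsilon_i\psi(r)p\Bigr]_{x_i}^{x_{i+1}}
+\int_{I_i}\epsilon_i\psi(r)\bigl(V'(x)-V'(z_i)\bigr)p\dd x\nonumber\\
&\ge q_i+q_{i+1}. \label{eq:cell}
\end{align}
Indeed, the last integrand is nonnegative because $V'$ is nondecreasing. If $x_3=L$, the boundary term there is taken as a limit and is nonnegative.

Substituting (\ref{eq:cell}) into (\ref{eq:hess}) and using $k_1+k_2=1$, we find
\[
H(\bm b)\ge q_1\frac{k_2}{k_1}b_1^2+q_2\frac{(k_2b_1+k_1b_2)^2}{k_1k_2}+q_3\frac{k_1}{k_2}b_2^2 .
\]
This is positive for $\bm b\ne\bm0$, so (B) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The class $\F$ and its subset $\{s_Z\mid0\le Z\le\infty\}$ are compact under locally uniform convergence. For $0\le c\le1$, we have $|f(x)-cx|\le|x|$. By dominated convergence, $J_\ell$ and $a$ are continuous on $\F$. Thus all the maxima considered below exist.

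(a) First let $\ell$ be regular, and let $f$ be a maximizer. It is not linear on $(0,L)$, because $J_\ell(s_Z)>\ell(0)$ for $0<Z<L$. Its optimal coefficient $c$ satisfies $\int x\psi(r)p\dd x=0$. Thus $r$ takes both signs, and $0<c<1$.

The second derivative of the fitting error in the coefficient is positive. By the implicit function theorem, the right derivative of $J_\ell(f+t(h-f))$ at $t=0$ is the integral in (\ref{eq:first}). Hence (\ref{eq:first}) holds and Lemma~\ref{lem:key} applies.

In case (B), the function $J_\ell(f_{\bm b})=\min_\gamma\Phi(\bm b,\gamma)$ is $C^2$ near $\bm0$. At $\bm0$, its gradient is zero and its Hessian is
\[
\Phi_{\bm b\bm b}-\Phi_{\bm b\gamma}\Phi_{\bm b\gamma}^\top/\Phi_{\gamma\gamma}.
\]
There is a nonzero vector in $\mathbb R^2$ orthogonal to $\Phi_{\bm b\gamma}$, and the Hessian is positive on it. This contradicts maximality. Therefore (A) holds, and (\ref{eq:sym}) gives (\ref{eq:main}).

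For a general loss, put $\ell_\varepsilon(v)=\av{\ell(v+\varepsilon\zeta)}+\varepsilon v^2$, where $\zeta$ is standard Gaussian and $0<\varepsilon\le1$. This loss is regular. The slope of a convex function of polynomial growth also has polynomial growth, so $|\ell_\varepsilon(v)-\ell(v)|\le C\varepsilon(1+|v|)^k$ for some $C$ and $k$. Thus $J_{\ell_\varepsilon}\to J_\ell$ uniformly on $\F$, and (\ref{eq:main}) passes to the limit.

(b) Let $\ell(v)=v^2$, and let $f$ maximize $J$, or equivalently $\av{f^2}$, among the members of $\F$ with gain $a$. Since $J(f)\ge J(s_S)>0$, it is not linear on $(0,L)$. By the Cauchy--Schwarz inequality, $\av{fh}\le\av{f^2}$ for every $h\in\F$ with gain $a$.

The function $\alpha\mapsto\max\{\av{fh}\mid h\in\F,\ a(h)=\alpha\}$ is concave on $[0,1]$. Let $c\sigma^2$ be a supergradient at the interior point $a$. Then
\[
\av{fh}\le\av{f^2}+c\av{x(h-f)}\qquad\text{for all }h\in\F,
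\]
which is (\ref{eq:first}). If $c\le0$, then $r$ is nonnegative, nondecreasing, and not identically zero on $(0,L)$. In that case $R>0$ there, and (\ref{eq:bang}), which uses only (\ref{eq:first}), gives $a=1$. Similarly, $c\ge1$ gives $a=0$. Hence $0<c<1$ and Lemma~\ref{lem:key} applies.

In case (B), the equation $a(f_{\bm b})=a$ defines a curve through $\bm0$. On this curve,
\[
J(f_{\bm b})=\Phi(\bm b,c)-(a-c)^2\sigma^2 .
\]
Since $\bm0$ is a strict local minimum of $\Phi(\cdot,c)$, nearby points on the curve have larger $J$. This is a contradiction, so (A) holds.
\end{proof}

Theorem~\ref{thm:worst} reduces the worst-case problem to one variable and yields the following constants. Their derivation is given in Appendix~\ref{app:const}.

\begin{corollary}\label{cor:const}
{\rm(a)} Let $A(z)=\erf(z/\sqrt2)$. The equation
\begin{align}
A(z)A'(z)=z\bigl(1-A(z)\bigr) \label{eq:self}
\end{align}
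has exactly one positive root $z_*\simeq0.8485$. If $x$ is zero-mean Gaussian, every $f\in\F$ satisfies $J(f)\le\kappa_{\rm G}\sigma^2$, where
\begin{align}
\kappa_{\rm G}=\bigl(1-A(z_*)\bigr)\bigl(z_*^2+A(z_*)\bigr)-z_*A'(z_*)\simeq0.0521 .
\end{align}
Equality holds exactly for $f=s_{z_*\sigma}$ and $f=d_{z_*\sigma}$.

{\rm(b)} Under {\rm(LC)}, every $f\in\F$ satisfies $J(f)\le\kappa_{\rm L}\sigma^2$, where
\begin{align}
\kappa_{\rm L}=\max_{z>0}\Bigl[e^{-z}-\Bigl(1+\frac z2\Bigr)^2e^{-2z}\Bigr]\simeq0.0709 . \label{eq:kL}
\end{align}
Equality is attained by a saturation and by a dead zone when $x$ has a Laplace distribution.
\end{corollary}

Equation (\ref{eq:self}) is the self-consistent equation of \cite{MY}, where it was obtained by varying only the threshold.

\subsection{Conditions for equal MSEs}
In this subsection, $x$ is zero-mean Gaussian, and we write $J(f;\sigma)$ to show the signal level. At a single level, equality of two MSEs is just one scalar equation and has many accidental solutions. The equality in \cite{MY} holds at every level. We therefore call $f$ and $h$ {\it MSE-equivalent} if
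\begin{align}
J(f;\sigma)=J(h;\sigma)\qquad\text{for all }\sigma>0 .
\end{align}
Both sides are real analytic in $\sigma$, so equality on any open interval of levels suffices.

We say that the slope of $f$ {\it settles exponentially} if
\[
\int_{\mathbb R}|f'(x)-c|e^{\varepsilon|x|}\dd x<\infty
\]
for some $c$ and some $\varepsilon>0$. This includes the error-function and hyperbolic-tangent saturations. It also includes every characteristic that is affine above some amplitude, whatever its shape below that amplitude.

\begin{theorem}\label{thm:equal}
Let $f,h\in\F$ satisfy at least one of the following conditions.
\begin{itemize}
\item[\rm(i)] Both slopes settle exponentially.
\item[\rm(ii)] Each of $f$ and $h$ is convex or concave on $[0,\infty)$.
\item[\rm(iii)] $f=s_Z$ or $f=d_Z$, with $0<Z<\infty$.
\end{itemize}
Then $f$ and $h$ are MSE-equivalent if and only if $f+h$ or $f-h$ is linear. In particular, $d_Z$ is the only other member of $\F$ that is MSE-equivalent to $s_Z$.
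\end{theorem}

For odd functions $\phi$ and $\chi$, define
\[
B_\sigma(\phi,\chi)=\av{\phi\chi}-\av{x\phi}\av{x\chi}/\sigma^2 .
\]
This form is unchanged when a linear function is added to either argument, and
\begin{align}
J(f;\sigma)-J(h;\sigma)=B_\sigma(f+h,f-h). \label{eq:polar}
\end{align}
Put $\lambda=1/(2\sigma^2)$ and $\tilde\phi(t)=\phi(\sqrt t)$. For an even function $k$, the substitution $t=x^2$ gives
\begin{align}
\av{k(x)}=\sqrt{\lambda/\pi}\;\Lap\bigl[k(\sqrt t)/\sqrt t\bigr](\lambda). \label{eq:lap}
\end{align}
Craig's formula \cite{Craig} states that $1-\erf(v)=\frac2\pi\int_0^{\pi/2}e^{-v^2/\sin^2\theta}\dd\theta$ for $v\ge0$. With $t=Z^2/\sin^2\theta$, it gives
\begin{align}
a(d_Z)=1-\erf(Z\sqrt\lambda)=\Lap[m_Z](\lambda),\qquad
m_Z(t)=\frac{Z\,\bm1_{t>Z^2}}{\pi t\sqrt{t-Z^2}} . \label{eq:craig}
\end{align}
The function $m_Z$ is a probability density.

\begin{lemma}\label{lem:mean}
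Let $\phi=\int d_Z\,\nu(\mathrm dZ)$ and $m=\int m_Z\,\nu(\mathrm dZ)$, where $\nu$ is a finite nonnegative measure on $(0,\infty)$. Let $\chi$ be odd and Lipschitz. Then $B_\sigma(\phi,\chi)=0$ for all $\sigma$ if and only if
\begin{align}
\tilde\phi(t)\tilde\chi(t)/\sqrt t=(m*\tilde\chi)(t)\qquad\text{for all }t>0 . \label{eq:mean}
\end{align}
In particular, $m*\sqrt t=\tilde\phi$.
\end{lemma}

\begin{proof}
We have $B_\sigma(\phi,\chi)=\av{\phi\chi}-a(\phi)\av{x\chi}$ and $a(\phi)=\Lap[m]$. By (\ref{eq:lap}), $B_\sigma(\phi,\chi)$ is $\sqrt{\lambda/\pi}$ times the Laplace transform of the difference of the two sides of (\ref{eq:mean}). This difference is continuous, so the first assertion follows from the uniqueness of Laplace transforms. The second is the case $\chi(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Sufficiency follows from (\ref{eq:polar}). Suppose that $f$ and $h$ are MSE-equivalent.

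(i) Subtract linear functions from $f+h$ and $f-h$ to obtain $\phi$ and $\chi$ whose derivatives are integrable against $e^{\varepsilon|x|}$. Put $C=\phi(\infty)\chi(\infty)$ and $k=\phi\chi-C$. The function $k$ is even, continuous, and $O(e^{-\varepsilon|x|})$.

Using $\av{x\phi}=\sigma^2\av{\phi'}$ and writing $\tau=1/\sigma$, the equation $B_\sigma(\phi,\chi)=0$ becomes
\begin{align}
C+\frac{\tau}{\sqrt{2\pi}}\int_{\mathbb R}k\,e^{-\tau^2x^2/2}\dd x
=\frac1{2\pi}\int_{\mathbb R}\phi'e^{-\tau^2x^2/2}\dd x\int_{\mathbb R}\chi'e^{-\tau^2x^2/2}\dd x \label{eq:parity}
\end{align}
for $\tau>0$. All three integrals are even $C^\infty$ functions of $\tau\in\mathbb R$. Comparing the odd Taylor coefficients at $\tau=0$ shows that all even moments of $k$ vanish. Its odd moments vanish by symmetry.

The Fourier transform of $k$ is analytic in a strip, and all its derivatives vanish at the origin. Hence $k\equiv0$. Evaluating $k$ at $x=0$ gives $C=0$. The right side of (\ref{eq:parity}) is therefore zero for all $\tau>0$. Its two factors are real analytic, so one of them vanishes identically. By (\ref{eq:lap}), $\phi'=0$ a.e.\ or $\chi'=0$ a.e.

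(ii) Replacing $f$ by $x-f$ or $h$ by $x-h$ if necessary, assume that both are convex on $[0,\infty)$. Put $f_0=f-f'(0+)x$ and $h_0=h-h'(0+)x$, and let $\phi=f_0+h_0$ and $\chi=f_0-h_0$. Then $|\chi|\le\phi$ on $[0,\infty)$, and Lemma~\ref{lem:mean} applies with $\nu=\phi''$.

The function $G(t)=\tilde\chi(t)/\sqrt t$ is continuous on $[0,\infty)$ with $G(0)=0$. Suppose that $|G|$ has a positive maximum on some interval $[0,T]$, and let $t_0$ be the first point where it is attained. Then $\tilde\phi(t_0)\ge|\tilde\chi(t_0)|>0$, and
\begin{align*}
\tilde\phi(t_0)|G(t_0)|&\le\int_0^{t_0}m(v)\sqrt{t_0-v}\,|G(t_0-v)|\dd v\\
&<|G(t_0)|\int_0^{t_0}m(v)\sqrt{t_0-v}\dd v=\tilde\phi(t_0)|G(t_0)| .
\end{align*}
This contradiction shows that $\chi\equiv0$.

(iii) By (\ref{eq:sym}), we may take $f=d_Z$. Equation (\ref{eq:lap}) gives $\sigma^2J(h;\sigma)=(\lambda/\pi)\Lap[W_h]$, where
\begin{align*}
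W_h&=\sqrt t*(\tilde h^2/\sqrt t)-\tilde h*\tilde h\\
&=\frac12\int_0^t\Bigl(\frac{\tilde h(v)}{\sqrt v}-\frac{\tilde h(t-v)}{\sqrt{t-v}}\Bigr)^2\sqrt{v(t-v)}\dd v .
\end{align*}
Hence $W_h=W_f$. Since $W_f=0$ on $[0,Z^2]$, the ratio $\tilde h(t)/\sqrt t$ is constant on $(0,Z^2]$. After subtracting a linear function, which does not change $W_h$, we may assume that $\tilde h=0$ there.

Suppose that $\tilde h=\tilde f$ on $[0,jZ^2]$, or that $\tilde h=-\tilde f$ on this interval, for some integer $j\ge1$. Because both functions vanish on $[0,Z^2]$, we have $\tilde h*\tilde h=\tilde f*\tilde f$ on $[0,(j+1)Z^2]$. Thus $\sqrt t*((\tilde h^2-\tilde f^2)/\sqrt t)=0$ on the longer interval. Convolving with $t^{-1/2}$ and differentiating twice gives $\tilde h^2=\tilde f^2$ there.

Since $\tilde f>0$ for $t>Z^2$, continuity shows that $\tilde h/\tilde f$ has a single sign. By induction, the original $h$ equals $\pm d_Z+cx$. Its slopes are $c$ and $c\pm1$, and they lie in $[0,1]$ only if $h=d_Z$ or $h=s_Z$.
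\end{proof}

The symmetry behind (\ref{eq:sym}) is nevertheless not the only possible source of equality.

\begin{theorem}\label{thm:twins}
For every $K>0$, there are MSE-equivalent $f,h\in\F$ such that neither $f+h$ nor $f-h$ is linear, and both slopes are $\frac34+O(|x|^{-K})$ as $|x|\to\infty$.
\end{theorem}

\begin{proof}
In Appendix~\ref{app:twins}, we construct a smooth odd function $\chi\not\equiv0$ that vanishes near the origin, satisfies $\chi'(x)=O(|x|^{-K})$, and solves (\ref{eq:mean}) for $\phi=d_1$. For small $\varepsilon>0$, the functions
\[
f=\frac x4+\frac{d_1}2+\varepsilon\chi,\qquad h=\frac x4+\frac{d_1}2-\varepsilon\chi
\]
belong to $\F$. Neither their sum nor their difference is linear. By (\ref{eq:polar}) and Lemma~\ref{lem:mean},
\[
J(f;\sigma)-J(h;\sigma)=2\varepsilon B_\sigma(d_1,\chi)=0
\]
for all $\sigma$.
\end{proof}

\section{Results and Discussion}\label{sec:results}
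\subsection{Worst-case MSE}
Table~\ref{tab:const} lists the worst cases for three distributions. The Gaussian and Laplace rows come from Corollary~\ref{cor:const}. For $x$ uniform on $[-1,1]$, direct integration gives
\[
J(d_Z)/\sigma^2=Z^2(1-Z)^3(3+Z)/4 .
\]
The maximum is $17-12\sqrt2$, attained at $Z=\sqrt2-1$.

\begin{table}[ht]
\centering
\caption{Largest distortion power over $\F$ and the threshold that attains it.}\label{tab:const}
\begin{tabular}{lccc}
\hline
Distribution of $x$ & $Z/\sigma$ & $\max_{\F}J/\sigma^2$ & In dB\\
\hline
Uniform & $0.717$ & $0.0294$ & $-15.3$\\
Gaussian & $0.849$ & $0.0521$ & $-12.8$\\
Laplace & $1.005$ & $0.0709$ & $-11.5$\\
\hline
\end{tabular}
\end{table}

Within the LMS theory of \cite{MY}, equation (\ref{eq:lms}) now gives
\begin{align}
\max_{f\in\F}\mathrm{MSE}(\infty)=\frac{2}{2-\mu\rho^2}\bigl(\kappa_{\rm G}\rho^2\sigma_g^2+\sigma_\xi^2\bigr).
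\end{align}
Thus the peak of the steady-state curve in \cite{MY} bounds the MSE of every device in $\F$.

Knowledge of the gain improves the bound. For example, if $x$ is Gaussian and $a(f)=0.9$, the right side of (\ref{eq:gain}) is approximately $0.0213\sigma^2$. Mixing an extremal characteristic with $ax$ produces every value between zero and the bound. Theorem~\ref{thm:worst}(b) therefore describes all attainable pairs of gain and distortion power.

\subsection{Roles of the assumptions}
Theorem~\ref{thm:worst} needs a condition on the distribution. The ratio $J(f)/\sigma^2$ is the variance of $f(x)/x$ under the distribution weighted by $x^2/\sigma^2$. Let $|x|$ take the values $1$, $20$, and $400$, with weighted probabilities $1/4$, $1/2$, and $1/4$. For a saturation, the three values of $f(x)/x$ are nonincreasing and lie in $[0,1]$. By convexity, their variance is at most $3/16$. For $f=d_1-d_{20}$, they are $0$, $0.95$, and $0.0475$, and their variance exceeds $0.21$.

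Oddness is also needed. For Gaussian $x$, the rectifier $x^+$ leaves the error $(\frac14-\frac1{2\pi})\sigma^2\simeq0.0908\sigma^2$, even if the filter has a bias term.

Theorems~\ref{thm:equal} and \ref{thm:twins} can be read as statements about measurement. Among characteristics whose slopes settle exponentially, the MSE as a function of the signal level determines the nonlinear part up to its sign. Among those that settle at a given power-law rate, it does not. We have not determined what happens at intermediate rates, and we do not claim that the recovery is stable under measurement errors.

\section{Conclusions}\label{sec:concl}
We have solved the worst-case linear fitting problem for odd memoryless nonlinearities with slope between zero and one and symmetric log-concave signals. A saturation and a dead zone are extremal for every even convex loss of polynomial growth. This gives sharp bounds on the error floor without a detailed model of the device.

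For Gaussian signals, we have also addressed the equality question of \cite{MY}. Under each of the three conditions of Theorem~\ref{thm:equal}, two nonlinearities have equal MSEs at all levels exactly when their sum or difference is linear. Without such a condition, other pairs exist. The corresponding questions for nonlinearities with memory remain open.

\appendix
\section{Derivation of Corollary~\ref{cor:const}}\label{app:const}
(a) With $z=Z/\sigma$, Gaussian integration gives, as in \cite{MY},
\[
J(s_Z)/\sigma^2=(1-A)(z^2+A)-zA' .
\]
This function is positive on $(0,\infty)$ and tends to zero at both ends. Since $A''=-zA'$, its derivative is $-2k$, where $k=AA'-z(1-A)$. Thus $k$ has a positive zero.

Further differentiation gives $k''=A'\eta$, where
\[
\eta=1-3zA'+(1-A)(1-z^2),\qquad
\frac{\eta'}{2zA'}=2\Bigl(z-\frac1z\Bigr)-\frac{1-A}{A'} .
\]
The ratio $(1-A)/A'=\int_0^\infty e^{-zv-v^2/2}\dd v$ is decreasing. Hence $\eta'$ has at most one positive zero, and $k''$ has at most two.

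On the other hand, $k(0)=k(\infty)=k'(\infty)=0$. If $k$ had two positive zeros, Rolle's theorem would give three positive zeros of $k'$, and then three of $k''$. The root is therefore unique. Theorem~\ref{thm:worst}(a) gives the bound and the equality cases.

(b) By Theorem~\ref{thm:worst}, it suffices to consider $f=d_Z$ with $0<Z<L$. If $|x|$ is exponential with rate $\omega$, that is, if $x$ is Laplace, then
\begin{align}
a(d_Z)=\Bigl(1+\frac z2\Bigr)e^{-z},\qquad \frac{J(d_Z)}{\sigma^2}=e^{-z}-a(d_Z)^2,\qquad z=\omega Z. \label{eq:laplace}
\end{align}
This proves attainment. The maximum in (\ref{eq:kL}) occurs at the positive root $z\simeq1.421$ of $e^z=(1+z)(1+z/2)$.

For a general distribution satisfying (LC), the tail $T(v)=\Pr(|x|>v)$ is log-concave by \cite{Prekopa}. Define the linear functionals
\[
\alpha[T]=\int_0^Z2vT\dd v,\quad
\beta[T]=Z\int_Z^\infty T\dd v,\quad
\gamma[T]=\int_Z^\infty2(v-Z)T\dd v .
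\]
They equal $\av{s_Z^2}$, $\av{s_Zd_Z}$, and $\av{d_Z^2}$, respectively. With $a=a(d_Z)$, we have
\begin{align}
\alpha+\beta=(1-a)\sigma^2,\qquad \beta+\gamma=a\sigma^2,\qquad
\frac{J(d_Z)}{\sigma^2}=a(1-a)-\frac{\beta}{\alpha+2\beta+\gamma}. \label{eq:abc}
\end{align}

Choose $\omega$ so that the gain in (\ref{eq:laplace}) equals $a$. Then choose $C>0$ so that $T_0(v)=Ce^{-\omega v}$ has the same values of $\alpha+\beta$ and $\beta+\gamma$ as $T$. Put $\Delta=T-T_0$. By log-concavity, $\{\Delta\ge0\}$ is an interval.

Suppose that $\beta[\Delta]<0$. Then $\alpha[\Delta]=\gamma[\Delta]=-\beta[\Delta]>0$, so $\Delta$ is positive somewhere in $(0,Z)$. There is consequently a finite $v_0\ge Z$ such that $\Delta\ge0$ on $(Z,v_0)$ and $\Delta<0$ on $(v_0,\infty)$. It follows that
\[
\gamma[\Delta]\le2(v_0-Z)\int_Z^\infty\Delta\dd v\le0,
\]
which is a contradiction. Hence $\beta[T]\ge\beta[T_0]$.

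For $T_0$, the last ratio in (\ref{eq:abc}) does not depend on $C$. Thus $J(d_Z)/\sigma^2$ is at most the Laplace value in (\ref{eq:laplace}), which is at most $\kappa_{\rm L}$.

\section{Derivation of the function $\chi$ in Theorem~\ref{thm:twins}}\label{app:twins}
Write $m=m_1$. Take a real smooth function $Y_0$ with compact support in $(0,1)$. Define $Y=Y_0$ on $(-\infty,1]$ and
\begin{align}
(1-t^{-1/2})Y(t)=(m*Y)(t),\qquad t>1 . \label{eq:rec}
\end{align}
The right side uses only the values of $Y$ on $[0,t-1]$, and it vanishes for $t$ near $1$. Hence (\ref{eq:rec}) defines a smooth function successively on intervals of length one, and $Y$ depends linearly on $Y_0$.

The function $\chi(x)=\mathrm{sgn}(x)Y(x^2)$ is smooth and odd, and it vanishes near zero. It solves (\ref{eq:mean}) for $\phi=d_1$: this is (\ref{eq:rec}) for $t>1$, and both sides vanish for $t\le1$. It remains to choose $Y_0\ne0$ so that $\chi'$ decays.

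Let $\Sym^\beta$ consist of the smooth functions $F$ that vanish on $(-\infty,\delta]$ for some $\delta>0$ and satisfy $F^{(j)}(t)=O(t^{\beta-j})$ as $t\to\infty$ for every $j\ge0$.

\medskip
\noindent{\it Step 1: $Y\in\Sym^{1/2}$ for every $Y_0$.}
By Lemma~\ref{lem:mean}, $m*\sqrt t=(1-t^{-1/2})\sqrt t$ for $t>1$. Thus a bound $|Y|\le C\sqrt t$ on $[0,1]$ propagates to all $t\ge0$.

Let $j\ge1$, and assume the required estimates for lower derivatives. Differentiating (\ref{eq:rec}) gives
\begin{align}
(1-t^{-1/2})Y^{(j)}(t)=\int_1^tm(v)Y^{(j)}(t-v)\dd v+O(t^{-j}). \label{eq:der}
\end{align}
We split the integral at $v=\theta t$, where $0<\theta\le1/2$ is fixed below and $t\ge2/\theta$.

For $v\le t/2$, we have $(1-v/t)^{1/2-j}\le1+C_jv/t$. Moreover,
\[
\int_1^{\theta t}m\dd v\le1-\frac{2}{\pi\sqrt{\theta t}},\qquad
\int_1^{\theta t}vm\dd v\le\frac2\pi\sqrt{\theta t}.
\]
Choose $\theta$ so small that $\frac2\pi(\theta^{-1/2}-C_j\theta^{1/2})\ge2$. Then
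\begin{align}
\int_1^{\theta t}m(v)(t-v)^{1/2-j}\dd v\le t^{1/2-j}(1-2t^{-1/2}). \label{eq:near}
\end{align}
Integrating the remaining part by parts $j$ times gives
\[
\sum_{i=0}^{j-1}m^{(i)}(\theta t)Y^{(j-1-i)}(t-\theta t)+\int_{\theta t}^tm^{(j)}(v)Y(t-v)\dd v=O(t^{-j}),
\]
since $m^{(i)}(v)=O(v^{-3/2-i})$ for $v\ge2$. This estimate and the remainder in (\ref{eq:der}) involve only lower derivatives of $Y$.

Suppose that $|Y^{(j)}(v)|\le Mv^{1/2-j}$ for $0<v\le t-1$. Equations (\ref{eq:der}) and (\ref{eq:near}) then give
\[
(1-t^{-1/2})|Y^{(j)}(t)|\le Mt^{1/2-j}(1-2t^{-1/2})+Ct^{-j},
\]
where $C$ does not depend on $M$ or $t$. If $M\ge C$, this implies $|Y^{(j)}(t)|\le Mt^{1/2-j}$. Choose $M\ge C$ large enough for the bound to hold on $(0,2/\theta]$. It then propagates to all $t$, which completes the induction on $j$.

\medskip
\noindent{\it Step 2: A Mellin transform identity.}
By construction, $Y-m*Y=t^{-1/2}Y+U$, where $U=(1-t^{-1/2})Y_0$ is smooth with compact support in $(0,1)$. By (\ref{eq:craig}), the Laplace transform of $Y-m*Y$ is $\erf(\sqrt\lambda)\Lap[Y]$. We also have
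\[
\Lap[t^{-1/2}]=\sqrt{\pi/\lambda},\qquad
\sqrt{\pi/\lambda}\,\erf(\sqrt\lambda)=\int_0^1v^{-1/2}e^{-\lambda v}\dd v .
\]
Therefore
\begin{align}
t^{-1/2}*(t^{-1/2}Y+U)=2Y+P,\qquad
P(t)=\int_0^1\frac{Y(t-v)-Y(t)}{\sqrt v}\dd v . \label{eq:abel}
\end{align}
By the mean value theorem, $Y\in\Sym^\beta$ implies $P\in\Sym^{\beta-1}$.

Let $\Mel[F](z)=\int_0^\infty F(t)t^{z-1}\dd t$. For $F\in\Sym^\beta$, this function is holomorphic in $\mathrm{Re}\,z<-\beta$. Integration by parts shows that it decays faster than every power of $|\mathrm{Im}\,z|$, uniformly in each closed vertical strip in that half-plane.

Taking Mellin transforms of (\ref{eq:abel}) for $\mathrm{Re}\,z<-1/2$ and using the beta integral, we obtain
\begin{align}
\Mel[Y](z)=\frac{b(z)\Mel[U](z+\tfrac12)-\Mel[P](z)}{2-b(z)},\qquad
b(z)=\frac{\sqrt\pi\,\Gamma(\tfrac12-z)}{\Gamma(1-z)} . \label{eq:mellin}
\end{align}
Here $\Mel[U]$ is entire. By Stirling's formula, $b(z)\to0$ as $|\mathrm{Im}\,z|\to\infty$, uniformly in vertical strips. Hence $2-b$ has only finitely many zeros in each such strip.

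\medskip
\noindent{\it Step 3: Improving the decay.}
Suppose that $Y\in\Sym^\beta$ for all $Y_0$ in an infinite-dimensional linear space, where $\beta\le1/2$. By Step 1, this is true for $\beta=1/2$.

The right side of (\ref{eq:mellin}) continues $\Mel[Y]$ meromorphically to $\mathrm{Re}\,z<1-\beta$. In the strip $-\beta-1\le\mathrm{Re}\,z\le-\beta+3/4$, it decays faster than every power of $|\mathrm{Im}\,z|$. Its poles there can only be zeros of $2-b$, and their orders are bounded independently of $Y_0$. Requiring all the principal parts to vanish thus imposes finitely many linear conditions on $Y_0$ and leaves an infinite-dimensional subspace.

On this subspace, we can move the line of integration in the Mellin inversion formula from $\mathrm{Re}\,z=-\beta-1$ to $\mathrm{Re}\,z=-\beta+1/2$. Differentiating under the integral then gives $Y\in\Sym^{\beta-1/2}$.

After finitely many repetitions, we obtain $Y_0\ne0$ with $Y\in\Sym^{-K/2}$. For this choice,
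\[
\chi'(x)=2|x|Y'(x^2)=O(|x|^{-K-1}),
\]
as required.

\end{document}
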